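# $K$-sample omnibus tests whose power never decreases with follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-proportional hazards, the usual tests for comparing survival distributions can lose power when follow-up is extended. This work shows that the loss can be ruled out, and finds the order of the cost. For independent right censoring and continuous survival distributions, we construct a randomized rank test with two exact properties at every sample size. It holds its level under unequal censoring, and its power against every alternative is nondecreasing in the censoring time of every subject. The test is consistent against all fixed alternatives that differ within the common follow-up of two groups. For two groups and uniformly small relative hazard differences, it is powerful once the logrank noncentrality exceeds a multiple of $(\log n)^{1/2}$, whatever the censoring distributions. No test with monotone power improves this order uniformly over censoring. At any one design chosen in advance, a monotone omnibus test can come arbitrarily close to the limiting logrank power under local proportional hazards.

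**Keywords:** Consistent test; Crossing hazards; Follow-up; Monotone power; Right censoring; Sample-space partition.

## 1 Introduction

Longer follow-up is expensive, and investigators pay for it in order to gain power. When hazards are not proportional, they may lose power instead. Gorfine, Schlesinger and Hsu (2019) met this while comparing their sample-space partition tests, called KONP, with existing methods. In their Scenario I-3 with 400 subjects, raising the censoring rate from 25% to 50% *increased* the power of the logrank test by 0.4, and that of the test of Yang and Prentice (2010) by 0.2. The gain for KONP was only about 0.01. This raises the question whether an omnibus test can be entirely free of the anomaly, and how much efficiency it must give up.

The dependence of logrank power on follow-up is well documented; see Bi, Ghosh and Selukar (2026) for a recent study. Sequential tests, such as that of ter Schure et al. (2024), never withdraw a rejection, so their power increases along the sequence of looks that they monitor. That argument does not compare studies with different dropout or accrual. The monotonicity result of Coolen-Maturi and Coolen (2020) concerns the value of weighted logrank statistics rather than their power. The closest analogue we know is in classification, where Pestov (2022) and Bousquet et al. (2022) constructed consistent rules whose error is monotone in the sample size. Censoring poses a different problem. Follow-up patterns are only partially ordered, and the censoring time of a subject who fails is not observed.

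In this work we give three answers, for independent censoring and continuous survival distributions.

1. There is a valid, randomized omnibus test whose power is exactly monotone in each censoring time (Theorems 1 and 2).
2. For two groups and small hazard differences, the worst-case cost of monotonicity relative to the logrank test is a factor of exact order $(\log n)^{1/2}$ in noncentrality (Theorem 3).
3. At one planned design, the asymptotic cost under local proportional hazards can be made arbitrarily small. However, a test that spends its full level with a convex limiting acceptance region must either show the anomaly or ignore later follow-up (Theorem 4).

Several tools are borrowed. We use the Poisson embedding of counting processes (Brémaud and Massoulié, 1996), $N$th record values (Dziubdziela and Kopociński, 1976), and tests over partitions of several sizes (Ingster, 2000). The lower bound is a sparse-mixture argument as in Baraud (2002). Geometric scales produce the same square-root logarithm in the monotone cone problem of Wei, Wainwright and Guntuboyina (2019). Theorem 4(b) adapts the admissibility argument of Birnbaum (1955) and Stein (1956).

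## 2 Monotone tests based on sample-space partition

### 2.1 Motivation and Notation

We begin with two groups of sizes $n_1,n_2\ge1$, and put $n=n_1+n_2$. The survival times $X_i>0$ are independent. In group $k$ they have a continuous distribution function $F_k$ and cumulative hazard $\Lambda_k$. Subject $i$ has censoring time $c_i\in[0,\infty]$. We observe its group, $T_i=\min(X_i,c_i)$ and $\Delta_i=I(X_i\le c_i)$. Let $R_k(t)$ be the number at risk in group $k$.

Write $\beta(F;c)$ for the rejection probability of a test, where $c=(c_1,\ldots,c_n)$. The test has **level** $\alpha$ if $\beta(F;c)\le\alpha$ for all $c$ whenever $F_1=F_2$. It is **monotone** if $\beta(F;c)$ is nondecreasing in each $c_i$, for every $F=(F_1,F_2)$.

Random censoring times that are independent of the survival times are covered by conditioning. In particular, a monotone test cannot lose power when either group's censoring distribution becomes stochastically larger.

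On the time range where $\Lambda=\Lambda_1+\Lambda_2$ is finite, define
$$h=\frac{d(\Lambda_1-\Lambda_2)}{d\Lambda},\qquad \vartheta=\operatorname{ess\,sup}|h|\le1 .$$
For an interval $I$, write $|I|=\Lambda(I)$ and $H(I)=\int_I h\,d\Lambda$.

Our construction imitates an ideal experiment. Group $k$ is represented by a *sheet*: a Poisson process of points $(t,z)$, with time $t$ and height $z>0$, of intensity $d\Lambda_k(t)\,dz$. The two sheets are independent. Follow-up in group $k$ is represented by a *curve* $y_k$, a nonincreasing function into $[0,n]$ that vanishes beyond some time at which $\Lambda_k$ is finite. Only points with $z\le y_k(t)$ are seen. Thus censoring affects which points are seen, but not the law of the sheets.

A *rule* is a randomized decision based on the time-ordered list of seen points. The list records each point's group and height, and the values of both curves at its time. We speak of a **monotone rule of size $\alpha_0$** if, for deterministic curves, its rejection probability

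- is nondecreasing in both curves, for every $F$;
- is at most $\alpha_0$ when $F_1=F_2$.

Section 2.2 defines such a rule. Section 2.3 converts any such rule into an exactly monotone test for censored data.

### 2.2 The Test Statistic

Put $y=\min(y_1,y_2)$ and pool the points with $z\le y(t)$. For each depth $j=0,\ldots,\lceil\log_2n\rceil$, let
$$N=2^j,\qquad f_j=\frac1{4(j+1)(j+2)},\qquad \alpha_j=\frac{\alpha f_j}2 .$$
Each depth has two *components*, one with range parameter $q=\log n$ and one with $q=N$. Independently, each point becomes a *clock point* with probability $1/2$, or is assigned to a given component of depth $j$ with probability $f_j$. Otherwise it is discarded.

The clock points partition the time axis. A clock point is an *$N$-cut* if fewer than $N$ earlier clock points are lower than it. A *cell* $I=(s,t]$ is the interval between consecutive $N$-cuts. Its height $\ell(I)$ is the $N$th lowest height among the clock points up to time $s$, and is infinite if there are fewer than $N$. Put $y_I=y(t)$. The cell is *visible* for a component if
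$$e^{-q}\le\ell(I)\le\min(e^q,y_I).$$

For a visible cell, take the points of that component in $I\times(0,y_I]$. Give sign $+1$ to those from group 1 and $-1$ to those from group 2. Let $P_I$ be the randomized $p$-value of the two-sided sign test; it is uniform if there are no points.

With $M=\lceil2Nq/\alpha_j\rceil$, the statistic of the component is
$$Q=\sum_{I\text{ visible}}(-\log P_I)+\sum_{i=1}^{(M-\#\text{visible cells})_+}E_i ,$$
where the $E_i$ are independent standard exponential variables. The **partition rule** rejects if, for some component, $Q$ exceeds the $1-\alpha_j$ quantile of the Gamma$(M,1)$ distribution.

### 2.3 The Randomization Procedure

The numbers at risk cannot serve directly as curves, because they depend on the failures being tested. We therefore take the curves from a pilot subsample.

Fix $\rho\in(0,1/2]$ and put $\gamma=(1-\rho)^2/\rho$. Since $\rho\gamma<1-\rho$, there is $s>0$ with $\rho e^{s\gamma}+(1-\rho)e^{-s}\le1$. Set
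$$\delta=\frac{\alpha}{16n^4},\qquad \eta=\frac\alpha{2n},\qquad \lambda=\frac{\log(2/\delta)}s .$$

1. Assign each subject independently to the pilot sample with probability $\rho$, and otherwise to the main sample. Let $R_k^P$ and $R_k^M$ be the corresponding numbers at risk. Define
$$\hat y_k=\min\{n,(\gamma R_k^P-\lambda)_+\},\qquad y_k=\min(\hat y_k,R_k^M).$$
2. Represent each main-sample failure of group $k$ at time $t$ by a point whose height is uniform on $(0,R_k^M(t)]$.
3. Apply the rule to these points, with curves $y_1,y_2$.
4. With probability $\eta$, discard that decision and instead reject with probability $O/n^2$, where
$$O=\sum_{i,l}\Delta_l\,I(T_l\le T_i).$$

The variable $O$ counts the pairs whose order is known (Gehan, 1965), including the diagonal. Step 4 has probability $\alpha/(2n)$. It compensates for the rare event that the pilot overestimates the main sample.

The **partition test** is this procedure with the partition rule and $\rho=\gamma=s=1/2$. It uses the observed times only through their order, and it is invariant to group labeling.

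**Theorem 1.** *For every $n_1,n_2$, the procedure turns a monotone rule of size $\alpha_0$ into a monotone test of level $\alpha_0+\delta+\eta$. The partition rule is a monotone rule of size $\alpha/2$. Hence the partition test is monotone and has level $\alpha$.*

For statements about power, we assume that the censoring times are independent of each other and of the survival times. Put $r_k(t)=E R_k(t)$ and $r=\min(r_1,r_2)$.

**Theorem 2.** *Let $n\to\infty$, with distributions that may depend on $n$. Suppose that for a fixed $\kappa>0$ there are times $\tau=\tau_n$ with*
$$r(\tau)\ge\kappa n,\qquad |\Lambda_1(\tau)-\Lambda_2(\tau)|\ge\kappa\vartheta,\qquad n\vartheta^2\to\infty .$$
*Then the power of the partition test tends to one.*

Suppose the distributions are fixed and the group proportions stay positive. If $F_1(x_0)\ne F_2(x_0)$ at a time $x_0$ reached by both censoring distributions with positive probability, continuity provides a suitable $\tau\le x_0$. So the test is consistent against every such alternative. The theorem also covers local alternatives of a fixed bounded shape that separate the cumulative hazards at $\tau$, as soon as their size is of larger order than $n^{-1/2}$.

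All proofs are in the Appendix.

### 2.4 More Than Two Groups

For $K$ groups, allocate each subject uniformly at random to one of the $K-1$ pairwise comparisons involving its group. In the other comparisons, treat it as censored at time zero. Apply the partition test to each pair at level $\alpha/\binom K2$, and reject if any of them rejects.

Given the allocation, the pairwise tests are independent and monotone. Their union is therefore monotone, and it has level $\alpha$. Each $r_k$ is divided by $K-1$, so for fixed $K$ the conclusion of Theorem 2 holds whenever one pair satisfies its conditions.

## 3 Power study

### 3.1 The Cost of Monotonicity

For a weight function $g\ge0$, define
$$D(g)=\frac{\left(\int g\,h\,d\Lambda\right)^2}{\int g\,d\Lambda},$$
with $0/0=0$. The logrank weight is $w=r_1r_2/(r_1+r_2)$. For small $\vartheta$, the usual logrank noncentrality (Schoenfeld, 1981) is $2D(w)\{1+O(\vartheta)\}$. For given distributions and group proportions, $D(w)$ is proportional to $n$.

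**Theorem 3.** *Let $\alpha,\varepsilon\in(0,1)$.*

*(a) There is $C=C(\alpha,\varepsilon)$ such that the partition test has power at least $1-\varepsilon$ whenever some nonincreasing $g$ with $0\le g\le r$ satisfies*
$$D(g)\ge C\{(\log n)^{1/2}+\vartheta^2(\log n)^3\}.$$

*(b) There is an absolute constant $c>0$ such that the following holds for all sufficiently large even $n$, with $n_1=n_2$. For every test of level $\alpha$, there are $F_1,F_2$ with $\vartheta=O(n^{-1/4})$, and censoring distributions $G\le_{\rm st}G'$ common to both groups, such that*

- *under $G$, we have $D(w)\ge c\varepsilon(\log n)^{1/2}$ and the logrank test has power at least $1-\varepsilon$;*
- *under the longer follow-up $G'$, the given test has power at most $\alpha+\varepsilon$.*

The weight $g=w$ is allowed in (a), and a monotone test in (b) has power at most $\alpha+\varepsilon$ under $G$ as well. Hence, among alternatives with $\vartheta\le(\log n)^{-5/4}$, a logrank noncentrality of order $(\log n)^{1/2}$ is necessary and sufficient for a monotone test to be powerful uniformly over censoring. Part (b) also shows that any test matching the logrank power under every $G$ sometimes loses nearly all of it when follow-up is extended.

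Part (a) also applies when crossing hazards make the logrank drift cancel, because $g=wI_{[0,t]}$ is allowed for every $t$. If the hazards cross at most $d$ times, then $\int w|h|\,d\Lambda\le(2d+1)\sup_t|\int_0^twh\,d\Lambda|$. So some allowed $g$ has
$$D(g)\ge\frac{\left(\int w|h|\,d\Lambda\right)^2}{(2d+1)^2\int w\,d\Lambda}.$$

### 3.2 A Planned Design

The censoring distributions in Theorem 3(b) change with $n$. Now fix a null design: a continuous $F_0$ with cumulative hazard $\Lambda_0$, two censoring distributions, and positive limiting group proportions. Let $u_k=\lim r_k/n$ and
$$v(t)=\int_0^t\frac{u_1u_2}{u_1+u_2}\,d\Lambda_0,$$
and assume $v(\infty)>0$.

For part (b) below, take $\tau<\tau'$ with $u_1(\tau'),u_2(\tau')>0$. We use two standard facts (Andersen et al., 1993, Chapters V and VIII). Under the null, the logrank process $W_n$, normalized by $n^{-1/2}$, converges on $[0,\tau']$ to a continuous Gaussian martingale $W$ with variance function $v$. For $\psi$ of bounded variation, the local alternative
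$$d\Lambda_1=\Big(1+\frac{\psi}{\sqrt n}\frac{u_2}{u_1+u_2}\Big)d\Lambda_0,\qquad d\Lambda_2=\Big(1-\frac{\psi}{\sqrt n}\frac{u_1}{u_1+u_2}\Big)d\Lambda_0$$
has a log-likelihood ratio that converges jointly with $W_n$ to $\int\psi\,dW-\frac12\int\psi^2dv$.

**Theorem 4.** *(a) For every such design and every $\varepsilon>0$, there are monotone tests of level $\alpha$ that satisfy the conclusion of Theorem 2 and have the following property. At this design, for every constant $\theta$, their limiting power against $\Lambda_1=e^{\theta/\sqrt n}\Lambda_0$, $\Lambda_2=\Lambda_0$ is at least that of the two-sided logrank test minus $\varepsilon$.*

*(b) Let $\phi_n$ and $\phi_n'$ be tests based on follow-up cut at $\tau$ and at $\tau'$. Under the null, suppose that $\limsup E\phi_n'\le\alpha$ and that $(\phi_n,W_n)$ converges in law to $(I\{W|_{[0,\tau]}\notin\mathcal K\},W)$. Here $\mathcal K\subset C[0,\tau]$ is closed and convex, with probability $1-\alpha$. Then at least one of the following holds:*

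1. *for some $\psi$ vanishing after $\tau$, $\ \limsup(E_\psi\phi_n-E_\psi\phi_n')>0$;*
2. *$\phi_n'-\phi_n\to0$ in probability under the null, and hence under every local alternative.*

The convexity condition holds for any asymptotically exact test whose statistic has a continuous seminorm of $W$ as its null limit. Examples are two-sided weighted logrank tests with weights of bounded variation, their maxima, and supremum tests. For such tests, the anomaly occurs under plain administrative censoring as soon as the later data matter in the limit.

## 4 Discussion and Conclusions

A loss of power with longer follow-up is not inherent in omnibus testing. It can be excluded at every sample size, for every alternative and every change of independent censoring. For small effects, the worst-case cost against the logrank test is of order $(\log n)^{1/2}$.

Our tests are randomized, and the constants of the partition test were chosen to keep the proofs short. We make no claim that it competes with KONP at moderate sample sizes. Theorem 1 allows better rules to be designed entirely within the Poisson experiment. We do not know whether a nonrandomized rank test can be both monotone and consistent against all the alternatives of Theorem 2.

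## Appendix

### A.1 Scores and cells

**Lemma 1.** *Take a Poisson$(\mu)$ number of independent signs with mean $x$. Let $P$ be the randomized two-sided sign-test $p$-value, $S=-\log P$ and $\nu=\mu x^2$.*

*(a) $S$ is standard exponential if $\nu=0$, and is stochastically nondecreasing in $\mu$.*

*(b) If $\nu\ge100$, then $\operatorname{pr}(S\ge\nu/32)\ge1-5/\nu$.*

*(c) If $\mu\ge1$, then $S$ stochastically dominates a variable with mean at least $1+c\nu$ and variance at most $4+\nu$, for an absolute constant $c>0$.*

*Proof.* Condition on the number $Z$ of signs. By the Neyman–Pearson lemma, $\{P\le u\}$ is most powerful at level $u$ for fair signs against the equal mixture of the means $x$ and $-x$. By symmetry, its power against that mixture equals its power at $x$. This power is concave in $u$. It is nondecreasing in $Z$, since a sign can be ignored. This proves (a).

The sum $\Sigma$ of the signs has mean $\mu x$ and variance $\mu$. By Chebyshev's inequality, $|\Sigma|\ge\mu|x|/2$ and $Z\le2\mu$ with probability at least $1-5/\nu$. On that event, Hoeffding's inequality gives $P\le2e^{-\Sigma^2/(2Z)}\le2e^{-\nu/16}$, which proves (b). For $\nu\ge100$, part (c) follows by taking $\nu/32$ times a Bernoulli$(1-5/\nu)$ variable.

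Let $\nu<100$. Given $Z\ge2$, take two disjoint sets of $m$ signs, where $m\ge Z/6$ is the largest odd integer not exceeding $Z/2$. The mean $b_m(x)$ of a majority sign satisfies
$$b_m'(x)=m\binom{m-1}{(m-1)/2}2^{-(m-1)}(1-x^2)^{(m-1)/2},$$
so $b_m(x)^2\ge c\min(1,mx^2)$. Rejecting when the two majorities agree is a symmetric test with level $1/2$ and power $\{1+b_m(x)^2\}/2$.

Since $\operatorname{pr}\{Z\ge\max(2,\mu/2)\}$ is bounded below for $\mu\ge1$, we obtain $\operatorname{pr}(P\le1/2)\ge(1+\zeta)/2$ with $\zeta=c'\nu\le1$. By concavity, $P$ is stochastically smaller than a variable with density $1+\zeta$ on $(0,1/2]$ and $1-\zeta$ on $(1/2,1]$. Minus the logarithm of that variable has mean $1+\zeta\log2$ and second moment at most 4. ∎

**Lemma 2.** *Form the cells from the clock points of the complete sheets, on the time range where $0<\Lambda<\infty$. The partitions are nested as $N$ increases, and:*

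*(a) the expected number of cells with height in $[a,b]$ is $N\log(b/a)$;*

*(b) the expected $\Lambda$-distance from a fixed $\tau$ back to the last $N$-cut is $\Lambda(\tau)/(N+1)$;*

*(c) the height of the cell containing $\tau$ is $2/\Lambda(\tau)$ times a Gamma$(N,1)$ variable.*

*Proof.* Nesting is immediate from the definition. In the time scale $\Lambda$, the clock points form a Poisson process of rate $1/2$ on $(0,\infty)^2$.

Each $N$-cut is the $N$th lowest point during exactly one cell, and every cell height arises in this way. So the expectation in (a) is
$$\int_a^b\!\int_0^\infty\tfrac12\operatorname{pr}\{\mathrm{Poisson}(tz/2)<N\}\,dt\,dz=\int_a^b\frac Nz\,dz .$$
The last cut before $\tau$ is the latest of the $N$ lowest points before $\tau$. Their times are independent and uniform on $(0,\Lambda(\tau))$, which gives (b). The largest of their heights has the law in (c). ∎

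### A.2 Proof of Theorem 1

**Completing the sheets.** Fix $F$ and $c$. Let $\Pi_1,\Pi_2$ be auxiliary sheets, independent of everything else. To the points of group $k$ from Step 2, add the points $(t,z)$ of $\Pi_k$ with $z>R_k^M(t)$.

Put the sample split and the pilot data in the initial $\sigma$-field. The points from Step 2 have compensator $I\{z\le R_k^M(t)\}\,d\Lambda_k(t)\,dz$, so the completed process has compensator $d\Lambda_k(t)\,dz$. A marked point process whose compensator is deterministic and continuous in time is a Poisson random measure independent of the initial $\sigma$-field (Jacod and Shiryaev, 2003, Theorem II.4.8). We apply this with the group included in the mark. The completed processes are thus independent sheets, independent of $(\hat y_1,\hat y_2)$.

Let $\phi^*(c)$ be the decision of the rule on these sheets with curves $\hat y_k$. The $\hat y_k$ are pathwise nondecreasing in $c$, and the law of the sheets does not depend on $c$. Therefore $E\phi^*(c)$ is nondecreasing in $c$, and is at most $\alpha_0$ under the null.

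**Comparing with the actual decision.** Let $\phi(c)$ be the decision in Step 3, using the same randomization of the rule. It equals $\phi^*(c)$ outside the event
$$\mathcal B(c)=\{\gamma R_k^P(t)-R_k^M(t)>\lambda\text{ for some }k,t\}.$$
Condition on the survival times, and list the subjects of a group by decreasing observed time. The values of $\gamma R_k^P-R_k^M$ are then values of a random walk with steps $\gamma$ and $-1$, taken with probabilities $\rho$ and $1-\rho$. The exponential of $s$ times this walk is a supermartingale, so
$$\operatorname{pr}\{\mathcal B(c)\mid X,\Pi_1,\Pi_2\}\le2e^{-s\lambda}=\delta. \tag{1}$$
This proves the claim about the level.

**Changing one censoring time.** Let $c'$ differ from $c$ only in that $c_i'>c_i$. Use the same survival times, split, auxiliary sheets and randomization for both. The risk sets differ only on the interval
$$J=(c_i,\min(c_i',X_i)],$$
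which may be empty. Let $R_k'$ be the numbers at risk under $c'$, and let $Z_J$ be the number of failures observed in $J$ under $c'$.

Define $\mathcal H$ as the event that $Z_J>0$, or that some $\Pi_k$ has a point $(t,z)$ with $t\in J$, $z\le n$ and $R_k'(t)>0$. The indicator of $J$ is predictable, so $EZ_J=\sum_kE\int_JR_k'\,d\Lambda_k$. Consequently
$$\operatorname{pr}(\mathcal H)\le(n+1)\,EZ_J. \tag{2}$$

Outside $\mathcal H$, no point with time in $J$ is seen in any of the four decisions $\phi(c),\phi(c'),\phi^*(c),\phi^*(c')$. At all other times, the points and curves are the same under $c$ and $c'$. Hence $\phi(c)=\phi(c')$ and $\phi^*(c)=\phi^*(c')$ outside $\mathcal H$. It follows that
$$\{\phi(c')-\phi^*(c')\}-\{\phi(c)-\phi^*(c)\}$$
vanishes outside $\mathcal H\cap\{\mathcal B(c)\cup\mathcal B(c')\}$, and its absolute value is at most 2.

The event $\mathcal H$ depends only on $(X,\Pi_1,\Pi_2)$. By (1), (2) and the monotonicity of $E\phi^*$,
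$$E\phi(c')-E\phi(c)\ge-4\delta(n+1)\,EZ_J .$$
No pair counted in $O$ is lost in passing to $c'$, and each failure $l$ in $J$ adds the pair $(i,l)$. So $O(c')-O(c)\ge Z_J$, and
$$\beta(F;c')-\beta(F;c)\ge\Big\{\frac\eta{n^2}-4\delta(n+1)\Big\}EZ_J\ge0 .$$

**The partition rule.** Whether $(s,t]$ is a cell of height $\ell$ depends only on the clock points in $(0,t]\times(0,\ell]$. If $\ell\le y(t)$, all these points are seen. So the visible cells computed by the rule are exactly the cells of the complete sheets that satisfy the visibility inequalities.

Condition on all clock points. The scores $-\log P_I$ are independent across cells and components. Each has the law in Lemma 1, with
$$\mu_I=f_jy_I|I|,\qquad x_I=H(I)/|I|,\qquad \nu_I=f_jy_IH(I)^2/|I| .$$
Raising the curves increases each $\mu_I$, leaves $x_I$ unchanged, and can only add visible cells. A new cell replaces at most one exponential variable, which its score stochastically dominates. So each $Q$ increases stochastically. The components are conditionally independent, so the rejection probability is nondecreasing.

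Under the null, $Q$ is conditionally Gamma$(M,1)$ unless more than $M$ cells are visible. By Lemma 2(a) and Markov's inequality, that has probability at most $\alpha_j$. The size is therefore at most $\sum_j4\alpha_j\le\alpha/2$. Finally, $\delta+\eta\le\alpha/2$. ∎

### A.3 Proof of Theorem 2

The power of the partition test differs from $E\phi^*$ by at most $\delta+\eta$. In this section and the next, we therefore work with $\phi^*$, taking $y=\min(\hat y_1,\hat y_2)$. This curve is independent of the sheets.

We first show that, with probability at least $1-\delta$,
$$y(t)\ge r(t)/32\quad\text{whenever } r(t)\ge32\lambda. \tag{3}$$
For $z=32\lambda2^m\le n_k$, $m\ge0$, let $t_z=\sup\{t:r_k(t)\ge z\}$. By left continuity, $r_k(t_z)\ge z$. Chernoff's inequality gives $R_k^P(t_z)\ge z/4$ except with probability $e^{-z/16}$. These probabilities sum over $k$ and $m$ to less than $\delta$. Off the exceptional events, $R_k^P\ge r_k/8$ wherever $r_k\ge32\lambda$, and (3) follows.

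The assumptions give $\kappa\le\Lambda(\tau)\le2\log(1/\kappa)$. Choose $\sigma$ with $\Lambda(\sigma)=\kappa/4$. Consider the cells from the one containing $\sigma$ to the last one ending by $\tau$. Given $\varepsilon>0$, Lemma 2 provides a fixed $N=2^j$ such that, with probability at least $1-2\varepsilon$:

- these cells cover $(0,\tau]$ apart from a set of $\Lambda$-measure at most $\kappa/2$;
- their heights lie in $[e^{-N},e^N]$;
- there are at most $2N^2/\varepsilon$ of them.

On this event, $\sum_I|H(I)|\ge\kappa\vartheta/2$. So one cell has $|H(I)|\ge c\vartheta$, with $c>0$ independent of $n$. By (3), $y_I\ge\kappa n/32$ for large $n$. The cell is then visible for the component with $q=N$, and $\nu_I\ge c'n\vartheta^2\to\infty$.

The critical value of that component does not depend on $n$. By Lemma 1(b), the lower limit of the power is at least $1-2\varepsilon$. ∎

### A.4 Proof of Theorem 3(a)

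Put $L=\log n$, $V=\int g\,d\Lambda$ and $D=D(g)$. Constants $c_i,C_i$ depend only on $\alpha$ and $\varepsilon$. We have $D\le V\le\sum_k\int r_k\,d\Lambda_k\le n$. By enlarging $C$, we may therefore assume that $n$ is large.

Condition on a pilot curve satisfying (3), and set $\tilde g=gI(r\ge32\lambda)/32\le y$. Since $r_k\le ne^{-\Lambda_k}$,
$$\int_{r<32\lambda}g\,d\Lambda\le\min\Big\{V,\sum_k\int\min(ne^{-\Lambda_k},32\lambda)\,d\Lambda_k\Big\}\le C_1LV^{1/2}. \tag{4}$$
Also $\tilde g=0$ where $\Lambda>2L$. We discard the event that some clock point has $\Lambda$-time at most $2L$ and height at most $1/n$. Its probability is at most $L/n$.

**Decomposing the weight.** On each cell of depth $j$, let $g_j$ equal the value of $\tilde g$ at the right endpoint. Put $g_{-1}=0$. By nesting, $g_j-g_{j-1}$ is a constant $a_I\in[0,y_I]$ on each such cell $I$. Define
$$A_j=\int(\tilde g-g_{j-1})\,d\Lambda\ \ge\ \sum_{I\text{ of depth }j}a_I|I| .$$
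Each set $\{\tilde g>z\}$ is an initial interval, and $\{g_j>z\}$ ends at the last cut in it. Integrating Lemma 2(b) over $z$ gives
$$EA_j\le2^{1-j}V. \tag{5}$$
In particular, the remainder beyond the largest depth has expected integral at most $V/n\le V^{1/2}$.

**Removing uninformative cells.** Call a cell *good* if it is visible for the component with $q=L$ and has $\mu_I\ge1$. Let $B_j$ be the sum of $a_I|I|$ over the other cells of depth $j$. Set $B_j=0$ on the discarded event.

A cell that is not good and has $a_I>0$ is of one of two kinds.

- It has $\ell(I)>y_I$, so that $a_I\le\min\{n,\ell(I)\}$. By Lemma 2(c), such cells contribute at most $\int_0^{2L}\min(n,2^{j+1}/t)\,dt\le C_22^jL$ in expectation.
- It is visible and has $a_I|I|<1/f_j$. By Lemma 2(a), such cells contribute at most $2^{j+1}L/f_j$ in expectation.

Since $1/f_j=O(L^2)$ and $B_j\le A_j$,
$$E\sum_jB_j\le\sum_j\min(2^{1-j}V,\ C_32^jL^3)\le C_4(VL^3)^{1/2}. \tag{6}$$

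Apply Markov's inequality to (5) and (6). With probability at least $1-\varepsilon/3$, we have $A_j\le C_52^{-j}V/f_j$ for all $j$, and the remainder and the $B_j$ total at most $C_5(VL^3)^{1/2}$. Now use (4), $|h|\le\vartheta$ and $D\ge C\vartheta^2L^3$. For $C$ large enough,
$$\sum_j\Big|\sum_{I\text{ good, depth }j}a_IH(I)\Big|\ge\frac{(DV)^{1/2}}{64}. \tag{7}$$

**Finding a component that rejects.** Let $\nu^{(j)}$ be the sum of $\nu_I$ over the good cells of depth $j$. By the Cauchy–Schwarz inequality and $a_I\le y_I$, the $j$th term in (7) is at most $(A_j\nu^{(j)}/f_j)^{1/2}$. Since $\sum_jf_j\le1$, some $j$ has
$$\nu^{(j)}\ge c_1D\,2^jf_j^4 .$$
For that component, $(M/\alpha_j)^{1/2}\le C_62^{j/2}L^{1/2}/f_j$. Because $\inf_j2^{j/2}f_j^5>0$ and $D\ge CL^{1/2}$,
$$\nu^{(j)}\ge c_2C\,(M/\alpha_j)^{1/2}. \tag{8}$$

Condition on the clock points. The statistic $Q$ is a sum of $M'\ge M$ independent terms. By Lemma 1, it stochastically dominates a variable with mean at least $M'+c\nu^{(j)}$ and variance at most $4M'+\nu^{(j)}$. Its critical value is at most $M+(M/\alpha_j)^{1/2}$. For large $C$, Chebyshev's inequality bounds the acceptance probability by
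$$\frac{4M'+\nu^{(j)}}{(M'-M+c\nu^{(j)}/2)^2}\le C_7\Big\{\frac{M}{(\nu^{(j)})^2}+\frac1{\nu^{(j)}}\Big\}.$$
By (8), this is at most $\varepsilon/3$ when $C$ is large. The remaining errors total $2\delta+\eta+L/n$, which is at most $\varepsilon/3$ for large $n$. ∎

### A.5 Proof of Theorem 3(b)

Put $m=n/2$, $b=\lfloor(\log_2m)/2\rfloor$, $a=m2^{-b-1}$ and $d=\lfloor\varepsilon b^{1/2}/2\rfloor$. Then $a$ is of order $n^{1/2}$. Let $I_l=(2^{-l-1},2^{-l}]$ for $l=1,\ldots,b$.

For $A\subset\{1,\ldots,b\}$, define a censoring distribution $G_A$ by
$$\bar G_A(t)=\operatorname{pr}(C\ge t)=\max_{l\in A}2^{l-b}I(t\le2^{-l}),\qquad t>0,$$
with any remaining mass at zero. Let $G'=G_{\{1,\ldots,b\}}$, so that $G_A\le_{\rm st}G'$.

For $|A|=d$, give group 2 the hazard 1, and give group 1 the hazard
$$\lambda_A=1+a^{-1/2}\sum_{l\in A}I_{I_l}.$$
Then $\vartheta\le a^{-1/2}=O(n^{-1/4})$.

**Under $G_A$.** Both survival functions are at least $e^{-1}$ on $(0,1/2]$, so $m\bar G_A/(2e)\le w\le m\bar G_A/2$. Moreover, $m\int_{I_l}\bar G_A=a$ for $l\in A$, and $m\int\bar G_A\le2da$. Hence
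$$\int wh\,d\Lambda\ge\frac{d\,a^{1/2}}{2e},\qquad \int w\,d\Lambda\le3da,\qquad D(w)\ge\frac d{12e^2}.$$

The numbers at risk at the times $2^{-l}$, $l\in A$, have means of order at least $n^{1/2}$. With probability tending to one, they all exceed half their means. The compensator of the logrank numerator is then at least $c\,d\,a^{1/2}$. The expected number of failures is $O(da)$, so the martingale part and the estimated standard deviation are $O_p\{(da)^{1/2}\}$. Since $d\to\infty$, the logrank power tends to one, uniformly in $A$.

**Under $G'$.** Take the null with both hazards equal to 1, and let $\mathcal L_A$ be the likelihood ratio of one subject in group 1. Conditioning on its censoring time and integrating gives
$$E_0\mathcal L_A\mathcal L_{A'}=1+\int\bar G'(t)\,e^{-\int_0^t(\lambda_A+\lambda_{A'}-1)}(\lambda_A-1)(\lambda_{A'}-1)\,dt\le1+\frac{|A\cap A'|}m .$$

Choose $A$ by drawing one index uniformly from each of $d$ disjoint sets of size $\lfloor b/d\rfloor$. The likelihood ratio of the resulting mixture, for the full sample, has second moment at most
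$$E\,e^{|A\cap A'|}=\Big(1+\frac{e-1}{\lfloor b/d\rfloor}\Big)^d\le e^{4d^2/b}\le e^{\varepsilon^2}.$$
Its total variation distance from the null is thus at most $(e^{\varepsilon^2}-1)^{1/2}/2\le\varepsilon$. So for some $A$, the given test has power at most $\alpha+\varepsilon$ under $G'$. Take $G=G_A$. ∎

### A.6 Proof of Theorem 4

**(a)** Measure time by $\Lambda_0$, and fix a small $\rho>0$. Choose $0=t_0<\cdots<t_B$, where the positive $t_l$ are continuity points of $u_1,u_2$ and both $u_k(t_B)>0$. Choose them so that the right-endpoint Riemann sum for $v(\infty)$ is at least $(1-\rho)v(\infty)$. Put
$$m_{kl}=(1-\rho)^4u_k(t_l),\qquad p_l=\frac{m_{1l}}{m_{1l}+m_{2l}},\qquad d_l=\lfloor n(m_{1l}+m_{2l})(t_l-t_{l-1})\rfloor .$$

Define a rule in $B$ consecutive stages. Stage $l$ collects the next $d_l$ points, admitting a point of group $k$ if its height is at most $nm_{kl}$. The stage is *complete* if, at the time of its last point, $y_k\ge nm_{kl}$ for both $k$. Let $U$ be the sum, over all collected points, of the indicator of group 1 minus the corresponding $p_l$.

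In the complete sheets, under any null, these indicators are independent Bernoulli$(p_l)$ variables. Reject if all stages are complete and $|U|$ exceeds its exact null quantile of order $1-(1-2\rho)\alpha$.

The curves are nonincreasing, so complete stages miss no eligible point. The decision therefore depends only on the list of seen points. For given sheets, raising the curves cannot undo a rejection. This is a monotone rule of size $(1-2\rho)\alpha$.

Now reserve each subject with probability $\rho$ for a partition test at level $\rho\alpha$. To the others, apply the staged rule through the procedure of Section 2.3, with pilot fraction $\rho$. In each part, treat the subjects of the other part as censored at zero. For the finitely many $n$ with $\delta+\eta>\rho\alpha$, omit the staged part. Reject if either part rejects. As in Section 2.4, this test is monotone, has level $\alpha$, and satisfies the conclusion of Theorem 2.

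Under the stated alternatives, the law of large numbers shows that the end of stage $l$ converges to $t_l$, and that $\hat y_k/n$ converges uniformly to $(1-\rho)^3u_k$. So all stages are complete with probability tending to one. The group indicators are independent, with odds $e^{\theta/\sqrt n}m_{1l}/m_{2l}$. The standardized $U$ is thus asymptotically normal with unit variance and squared mean
$$\theta^2\sum_l(t_l-t_{l-1})\frac{m_{1l}m_{2l}}{m_{1l}+m_{2l}}\ \ge\ (1-\rho)^5\theta^2v(\infty).$$
The corresponding value for the logrank test is $\theta^2v(\infty)$. As $\rho\to0$, the shortfall between the two normal power curves tends to zero uniformly in $\theta$.

**(b)** Suppose that the first conclusion fails. Take any subsequential null limit $(\phi,\phi',W)$ of $(\phi_n,\phi_n',W_n)$. By Le Cam's third lemma,
$$E\big\{(\phi'-\phi)\,e^{\int\psi\,dW}\big\}\ge0 \tag{9}$$
for every $\psi$ of bounded variation that vanishes after $\tau$.

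By separability and the Hahn–Banach theorem, the complement of $\mathcal K$ is a countable union of open half-spaces disjoint from $\mathcal K$. By the Riesz representation and integration by parts, each half-space corresponds to an event $\{\int\psi\,dW>z\}$ with such a $\psi$.

Apply (9) to $t\psi$, multiply by $e^{-tz}$, and let $t\to\infty$. The contribution from outside the half-space is at most 1. Inside it, $\phi'-\phi=\phi'-1\le0$ and the exponential factor diverges. Hence $\phi'=1$ almost surely on each half-space, so $\phi'\ge\phi$.

Since $E\phi'\le\alpha=E\phi$, we get $\phi'=\phi$ almost surely. This holds for every subsequential limit, so $\phi_n'-\phi_n\to0$ in null probability. Contiguity extends this to the local alternatives. ∎
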